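\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\tn}[1]{\lvert #1\rvert_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Buffer Bounds for Compressed-Momentum\\
Error Feedback without Bounded Gradients}
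\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{moa26a} bounded the buffer of compressed-momentum error feedback
independently of the dimension, for cone projections and bounded gradients.
The accompanying rate has an additive term of order $\log^2T$. We prove a
dimension-free mean-square buffer bound with an optimal noise constant. It holds
for smooth non-convex objectives under bounded variance, and for every compressor
whose output has a nonnegative inner product with its residual. For rank-$r$
truncation of a $p$-dimensional spectrum it has two consequences. With the
feedback decay tied to the step size, the mean squared gradient norm is
$O(\sigma\sqrt{LF/T}+(1+s/r)LF/T)$, where $L$ is the smoothness constant, $F$ the
initial gap, $\sigma^2$ the variance and $s\le p$ the effective rank of the
\emph{true} gradient. The rate of Stich and Karimireddy has $p$ in place of $s$,
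and our tuning uses none of $p,r,s$. With momentum $\beta$ and a fixed decay
$\gamma$, the worst-case floor at small step sizes is exactly
$\frac{\min\{s,p-r\}}{r}\frac{(1-\gamma)^2}{1-\beta^2}\sigma^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Error feedback postpones the part of an update that compression removes, and its
analysis comes down to controlling how much has been postponed. The usual tool is
the contraction constant of the compressor \citep{stich18,kari19}, which equals
$r/p$ for rank-$r$ truncation of a matrix with $p$ singular values. For an
$L$-smooth objective with initial gap $F$ and gradient variance $\sigma^2$, the
best single-node guarantee we know is that of \citet{sk20}:
\begin{equation}\label{eq:sk}
 \frac1T\sum_{t\le T}\E\norm{\nabla f(X_t)}^2
 =O\Big(\sigma\sqrt{\frac{LF}{T}}+\frac pr\,\frac{LF}{T}\Big).
\end{equation}
It requires a step size of order at most $r/(pL)$.

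\citet{moa26a} asked whether the dimension can be kept out. In the recursion
studied there, the accumulator $B_t=\beta M_{t-1}+(1-\beta)G_t+\gamma E_{t-1}$ is
split into a compressed momentum $M_t$ and a buffer $E_t$. The main theorem of that
paper states that $\norm{E_t}\le(1-\beta)\norm{G_t}+\gamma\norm{E_{t-1}}$ for any
projection onto a closed cone. Hence $\norm{E_t}\le(1-\beta)G/(1-\gamma)$ when
$\norm{G_t}\le G$. This estimate needs bounded gradients and diverges as
$\gamma\to1$. The convergence bound derived from it contains a term of order
$G^2\log^2T$, even without noise. The paper leaves open both a version without
bounded gradients and the boundedness of the accumulator at $\gamma=1$.

We obtain a sharper bound by using the fact that the $G_t$ are gradients of the
function being minimised. Let $\bar g_t$ be the $\gamma$-discounted average of the
true gradients. Theorem~\ref{thm:main} states that
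\begin{equation}\label{eq:intro}
 \frac1T\sum_{t\le T}\E\Big[(1-\beta^2)\norm{M_t}^2
 +(1-\gamma^2)\Big\lVert E_t-\frac{1-\beta}{1-\gamma}\,\bar g_t\Big\rVert^2\Big]
 \le(1-\beta)^2\hat\sigma^2 .
\end{equation}
Here $\hat\sigma^2=\sigma^2+O(\eta+1/(\eta T))$ at step size $\eta$, and
$\hat\sigma$ involves no dimension, no gradient bound and no compressor constant.
Thus the buffer is a known multiple of the gradient plus a fluctuation, and this
fluctuation shares a single noise budget with the momentum. The proof uses only
$\ip{M_t}{E_t}\ge0$. An energy identity then leaves one cross term, the pairing of
$M_t$ with $\bar g_t$, and the decrease of the objective controls it.

For truncated \textsc{svd}, \eqref{eq:intro} bounds the mean squared operator norm
of the buffer by $\frac{1-\beta}{1+\beta}\hat\sigma^2/r$
(Corollary~\ref{cor:buffer}). The limiting constant does not depend on $\gamma$,
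and it is optimal for every $\beta$, $\gamma$ and $r$
(Proposition~\ref{prop:tight}). Theorem~\ref{thm:rate} takes $1-\gamma=4\eta L$ and
improves \eqref{eq:sk} by replacing $p$ with the effective rank of the true
gradient, whatever the spectrum of the noise. It also shows that the leading $r$
singular values of the gradient vanish at the rate of uncompressed \textsc{sgd}.
Theorem~\ref{thm:floor} keeps $\gamma$ fixed and finds the exact floor, which is
independent of $T$ and is zero without noise. Proposition~\ref{prop:one} settles
the question at $\gamma=1$.

The scope of the comparison should be stated. The inequality of \citet{moa26a}
holds at each step for arbitrary inputs. In that generality it cannot be improved,
since the cone $\{0\}$ with a constant input attains it. Our main theorem is a
mean-square statement along the trajectory of the optimizer, with a constant step
size. We do not treat decreasing schedules.

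\section{Setting}\label{sec:setting}

\subsection{The recursion}

We work in $\R^{m\times n}$ with the Frobenius norm $\norm\cdot$, and put
$p=\min\{m,n\}$. Fix $\beta\in[0,1)$, $\gamma\in[0,1]$, $\eta>0$ and a
deterministic $X_1$. Starting from $M_0=E_0=0$, let
\begin{equation}\label{eq:rec}
\begin{gathered}
 B_t=\beta M_{t-1}+(1-\beta)G_t+\gamma E_{t-1},\\
 M_t=\mathcal C_t(B_t),\qquad E_t=B_t-M_t,\qquad X_{t+1}=X_t-\eta M_t .
\end{gathered}
\end{equation}
The compressor $\mathcal C_t$ may be random and may depend on the past. We assume
$\gamma<1$ except in \S\ref{ssec:one}.

\begin{assumption}[Smoothness and bounded variance]\label{as:main}
The gradient of $f$ is $L$-Lipschitz, and $F:=f(X_1)-\inf f\in(0,\infty)$. The pair
$(G_t,M_t)$ is adapted to a filtration $(\cF_t)$. With $g_t=\nabla f(X_t)$, the
noise $\xi_t=G_t-g_t$ satisfies $\E[\xi_t\mid\cF_{t-1}]=0$ and
$\E[\norm{\xi_t}^2\mid\cF_{t-1}]\le\sigma^2$.
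\end{assumption}

We use two standard consequences of smoothness:
\begin{equation}\label{eq:smooth}
 \ip{\nabla f(X)}{X-Y}\le f(X)-f(Y)+\tfrac L2\norm{X-Y}^2,
 \qquad \norm{\nabla f(X)}^2\le2L\big(f(X)-\inf f\big).
\end{equation}

\begin{definition}[Passive compressor]
The compressor is \emph{passive} if $\ip{M_t}{E_t}\ge0$ almost surely for every $t$.
\end{definition}

Projections onto closed cones are passive, with equality \citep[\S3.1]{moa26a}. So
are orthogonal projections onto any subspace, including a random subspace, a stale
one, or one found by power iteration. So are maps that move each entry towards
zero without changing its sign, such as thresholding and clipping. Passivity gives
$\norm{M_t}^2+\norm{E_t}^2\le\norm{B_t}^2$. By induction, all variables in
\eqref{eq:rec} are then square integrable.

\subsection{Notation}

Sums over $t$ run from $1$ to $T$. For random sequences we write
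$\ip ZW_T=\frac1T\sum_t\E\ip{Z_t}{W_t}$ and $\tn Z^2=\ip ZZ_T$. The operator and
nuclear norms are $\opnorm\cdot$ and $\norm\cdot_*$. We put
\[
 b=1-\beta,\qquad c=1-\gamma,\qquad \nu=b/c,\qquad
 \bar g_0=g_1,\qquad \bar g_t=\gamma\bar g_{t-1}+cg_t .
\]
The normalised step size and, when $\eps<1$, the effective variance are
\begin{equation}\label{eq:sighat}
 \eps=\frac{1+\gamma}{1-\gamma}\,\eta L,\qquad
 \hat\sigma^2=\frac{1+\eps}{1-\eps}
 \Big(\sigma^2+\frac{2(1-\beta\gamma)}{bc}\,\frac{F}{\eta T}\Big).
\end{equation}

\subsection{Relation to existing schemes}

With truncated \textsc{svd}, \eqref{eq:rec} is the constant-step form of the
algorithm in \citet{moa26a}, where $\beta$ is written $\beta_1$. Classical error
feedback is the case $\beta=0$, $\gamma=1$. DeMo \citep{demo} with one worker and
the \textsc{sgd} update is also an instance, after rescaling. Its momentum
coefficient is our $\gamma$, and subtracting a fraction $a$ of the transmitted
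momentum gives $\beta=(1-a)\gamma$. Table~\ref{tab:rates} compares the guarantees.

\begin{table}[h]\centering\small
\begin{tabular}{llccl}
\toprule
 & decay & bounded $G_t$ & tuning uses $p/r$ & guarantee\\
\midrule
\citet{sk20} & none & no & yes & $O(\sigma\sqrt{LF/T}+\frac pr LF/T)$\\
Theorem~\ref{thm:rate} & $c=4\eta L$ & no & no
  & $O(\sigma\sqrt{LF/T}+(1+\frac sr)LF/T)$\\
\midrule
\citet{moa26a} & fixed & yes & no & $O(\log^2T)+O(1/T)$\\
Theorem~\ref{thm:floor} & fixed & no & no & exact floor${}+O(1/\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for rank-$r$ truncation at fixed $\beta$. The third row bounds
the suboptimality of a strongly convex objective. The others bound $\tn g^2$
without convexity.}\label{tab:rates}
\end{table}

\section{Spectral structure of the truncation}\label{sec:spectral}

\subsection{Orthogonal splitting}

For $1\le r<p$, let $\cP_r(B)$ be any rank-$r$ truncated \textsc{svd} of $B$, with
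ties broken measurably. The function
$\norm{\cP_r(Z)}=\max\{\ip ZW:\operatorname{rank}W\le r,\ \norm W\le1\}$ is a norm,
and
\[
 \opnorm Z\le\norm{\cP_r(Z)}\le\min\{\norm Z,\sqrt r\opnorm Z\}.
\]
The following facts are elementary and well known.

\begin{lemma}\label{lem:split}
If $M=\cP_r(B)$ and $E=B-M$, then $\ip ME=0$, $r\opnorm E^2\le\norm M^2$ and
$\norm E^2\le\frac{p-r}r\norm M^2$.
\end{lemma}

\begin{proof}
The two matrices use disjoint singular triples of $B$. Each of the $r$ retained
singular values is at least $\opnorm E$, and each of the other $p-r$ is at most
$\opnorm E$.
\end{proof}

\subsection{The effective rank}

\begin{definition}[Effective rank]\label{def:s}
Throughout, $s$ is any number with $\sum_t\E\norm{g_t}_*^2\le s\sum_t\E\norm{g_t}^2$,
and $\omega:=\min\{s,p-r\}/r$.
\end{definition}

This is not an additional assumption, since $s=p$ is always admissible. Any bound
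on the rank of $\nabla f$ is admissible too. If the $i$-th singular value of
$\nabla f$ is at most $i^{-q}$ times the largest, with $q>1$, one can take
$s=(\sum_{i\ge1}i^{-q})^2$. The definition involves only true gradients, so the
noise and the accumulator may have flat spectra.

For $\cP_r$ we have
$\ip{g_t}{E_t}\le\min\{\norm{g_t}_*\opnorm{E_t},\norm{g_t}\norm{E_t}\}$.
Lemma~\ref{lem:split} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:align}
 \ip gE_T\le\sqrt\omega\,\tn g\,\tn M .
\end{equation}

\begin{remark}[Other compressors]
Every upper bound stated for $\cP_r$ holds, with the same proof, for top-$k$
selection in $\R^d$. Replace $r,p,\opnorm\cdot,\norm\cdot_*$ by
$k,d,\norm\cdot_\infty,\norm\cdot_1$. The bounds on $\tn g$ use only passivity and
\eqref{eq:align}. They therefore hold with $\omega=(1-\alpha)/\alpha$ whenever
$\ip{M_t}{E_t}=0$ and $\E\norm{E_t}^2\le(1-\alpha)\E\norm{B_t}^2$.
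\end{remark}

\section{The buffer bound}\label{sec:bound}

\subsection{Main result}

\begin{theorem}[Buffer bound for a passive compressor]\label{thm:main}
Let Assumption~\ref{as:main} hold, let the compressor be passive, and let $\eps<1$.
Then for every $T\ge1$,
\begin{align}
 (1-\beta^2)\,\tn M^2+(1-\gamma^2)\,\tn{E-\nu\bar g}^2&\le(1-\beta)^2\hat\sigma^2,
 \label{eq:main}\\
 \tn{g-E/\nu}&\le(1+\eps)\sqrt{1-\gamma}\;\hat\sigma .\label{eq:track}
\end{align}
\end{theorem}

\begin{corollary}[Truncated \textsc{svd}]\label{cor:buffer}
If moreover the compressor is $\cP_r$, then
\begin{equation}\label{eq:op}
 \frac1T\sum_t\E\opnorm{E_t}^2\le\frac{1-\beta}{1+\beta}\,\frac{\hat\sigma^2}{r},
 \qquad
 \tn E^2\le\Big(\frac4{1-\gamma}+\frac{\omega}{1-\beta^2}\Big)(1-\beta)^2\hat\sigma^2 .
\end{equation}
\end{corollary}

The proof uses two pathwise lemmas. For sequences $(P_t)_{t=0}^T$ and
$(W_t)_{t=0}^T$, define the nonnegative quadratic form
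\[
 \cH(P,W)=(1-\beta^2)\sum_t\norm{P_t}^2+(1-\gamma^2)\sum_t\norm{W_t}^2
 +\norm{\beta P_T+\gamma W_T}^2 .
\]

\begin{lemma}[Energy identity]\label{lem:energy}
If $P_0=0$, then
\[
 \cH(P,W)=\gamma^2\norm{W_0}^2-2(1-\beta\gamma)\sum_t\ip{P_t}{W_t}
 +\sum_t\big(\norm{P_t+W_t}^2-\norm{\beta P_{t-1}+\gamma W_{t-1}}^2\big).
\]
\end{lemma}

\begin{proof}
Sum the identity
\[
 \norm{P_t+W_t}^2-\norm{\beta P_t+\gamma W_t}^2
 =(1-\beta^2)\norm{P_t}^2+(1-\gamma^2)\norm{W_t}^2+2(1-\beta\gamma)\ip{P_t}{W_t}
\]
over $t$, and shift the index in the second term on the left.
\end{proof}

\begin{lemma}[Discounted descent]\label{lem:descent}
Let $Q=\sum_{i,j=1}^T\gamma^{|i-j|}\ip{M_i}{M_j}$, with $0^0=1$. Then
\[
 \sum_t\ip{M_t}{\bar g_t}\le\frac F\eta+\frac{\eta L}2Q,
 \qquad
 \sum_t\norm{g_t-\bar g_t}^2\le\frac{\gamma^2\eta^2L^2}{c}\,Q .
\]
\end{lemma}

Lemma~\ref{lem:descent} is proved in Appendix~\ref{app:proofs}. It applies
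smoothness across whole windows of steps, so that $Q$ retains the cancellation
between successive updates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: centring the buffer.} Put $R_t=E_t-\nu\bar g_t$, so that
$R_0=-\nu g_1$. Since $\nu\bar g_t=\gamma\nu\bar g_{t-1}+bg_t$, the true gradient
cancels from \eqref{eq:rec}:
\begin{equation}\label{eq:centred}
 M_t+R_t=\beta M_{t-1}+\gamma R_{t-1}+b\xi_t .
\end{equation}
Define
\[
 H=\E\,\cH(M,R),\qquad
 \Sigma=\gamma^2\nu^2\norm{g_1}^2+b^2\sum_t\E\norm{\xi_t}^2,\qquad
 \Gamma=(1-\beta\gamma)\nu F/\eta .
\]
The matrix $\beta M_{t-1}+\gamma R_{t-1}$ is $\cF_{t-1}$-measurable, so
Lemma~\ref{lem:energy} gives $H=\Sigma-2(1-\beta\gamma)\sum_t\E\ip{M_t}{R_t}$. By
passivity, $-\ip{M_t}{R_t}\le\nu\ip{M_t}{\bar g_t}$. Lemma~\ref{lem:descent} now
yields
\begin{equation}\label{eq:step1}
 H\le\Sigma+2\Gamma+(1-\beta\gamma)\,\nu\eta L\,\E Q .
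\end{equation}

\emph{Step 2: bounding $Q$ by the energy.} Let $V_0=R_0$ and
$V_t=\gamma V_{t-1}+b\xi_t$, and put $N_t=V_t-R_t$. Then $N_0=0$, and
\eqref{eq:centred} gives $M_t-N_t=\beta M_{t-1}-\gamma N_{t-1}$. Two more
applications of Lemma~\ref{lem:energy} show that
\[
 \E\,\cH(0,V)=\Sigma,\qquad \cH(M,-N)=2(1-\beta\gamma)\sum_t\ip{M_t}{N_t}.
\]
Since $(M,-N)=(M,R)-(0,V)$, we have $\cH(M,-N)\le2\cH(M,R)+2\cH(0,V)$. Hence
\begin{equation}\label{eq:MN}
 (1-\beta\gamma)\sum_t\E\ip{M_t}{N_t}\le H+\Sigma .
\end{equation}
Solving the recursion for $N_t$ gives
$N_t=M_t+(\gamma-\beta)\sum_{j=1}^{t-1}\gamma^{j-1}M_{t-j}$. Write
\[
 A=\sum_t\norm{M_t}^2,\qquad
 C=\sum_{j=1}^{T-1}\gamma^{j-1}\sum_{t=j+1}^T\ip{M_t}{M_{t-j}} .
\]
Then $\sum_t\ip{M_t}{N_t}=A+(\gamma-\beta)C$ and $Q=A+2\gamma C$. Each inner sum in
$C$ is at most $A$, so $cC\le A$. Therefore
\[
 (1+\gamma)\sum_t\ip{M_t}{N_t}-bQ=(\beta+\gamma)(A-cC)\ge0 .
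\]
With \eqref{eq:MN}, this gives
\begin{equation}\label{eq:Q}
 b(1-\beta\gamma)\,\E Q\le(1+\gamma)(H+\Sigma).
\end{equation}

\emph{Step 3: closing the estimate.} By \eqref{eq:Q}, the last term of
\eqref{eq:step1} is at most $\eps(H+\Sigma)$. Thus
$(1-\eps)H\le(1+\eps)\Sigma+2\Gamma$. From $\norm{g_1}^2\le2LF$,
$2\gamma^2\le1+\gamma$ and $b\le1-\beta\gamma$ we obtain
$\Sigma\le b^2\sigma^2T+\eps\Gamma$. Since $(1+\eps)\eps+2\le2(1+\eps)$, it follows
that
\begin{equation}\label{eq:H}
 \max\{H,\Sigma\}\le\frac{1+\eps}{1-\eps}\,(b^2\sigma^2T+2\Gamma)=b^2T\hat\sigma^2 .
\end{equation}
This proves \eqref{eq:main}.

Next, \eqref{eq:Q}, \eqref{eq:H} and $b\le1-\beta\gamma$ give
$\E Q\le2(1+\gamma)T\hat\sigma^2$. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:lag}
 \tn{g-\bar g}^2\le\frac{2\gamma^2}{1+\gamma}\,\eps^2c\,\hat\sigma^2
 \le\eps^2c\,\hat\sigma^2 .
\end{equation}
Finally, $g-E/\nu=(g-\bar g)-R/\nu$, and \eqref{eq:main} gives
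$\tn R/\nu\le c\hat\sigma/\sqrt{1-\gamma^2}\le\sqrt c\,\hat\sigma$. The triangle
inequality proves \eqref{eq:track}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:buffer}]
The first bound follows from \eqref{eq:main} and $r\opnorm{E_t}^2\le\norm{M_t}^2$.
For the second, \eqref{eq:align} gives
\[
 \tn E^2=\tn{E-\nu g}^2+2\nu\ip gE_T-\nu^2\tn g^2\le\tn{E-\nu g}^2+\omega\tn M^2 .
\]
Now apply \eqref{eq:track} and \eqref{eq:main}.
\end{proof}

\subsection{Necessity of the step-size condition}

The hypothesis $\eps<1$ requires $\eta L$ to be of order at most $1-\gamma$. A
theorem for all passive compressors must impose this. Take $\beta=\sigma=0$ and
$f(x)=Lx^2/2$ on $\R$. Let the compressor return its input at every $K$-th step and
zero otherwise. Each block of $K$ steps multiplies $x$ by $1-\eta L(1-\gamma^K)/c$.
If $\eta L>2c$ and $K$ is large, the iterates diverge geometrically. At $\beta=0$
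the condition is therefore within a factor $2(1+\gamma)\le4$ of being necessary.

\subsection{The endpoint $\gamma=1$}\label{ssec:one}

For truncated \textsc{svd} there are also pathwise bounds that remain finite
without any decay.

\begin{proposition}[Arbitrary inputs]\label{prop:one}
Let the compressor be $\cP_r$, let $\gamma\in[0,1]$, and let $(G_t)$ be any
sequence. Then
\begin{equation}\label{eq:path1}
 r\sum_t\opnorm{E_t}^2\le\sum_t\norm{M_t}^2
 \le\frac4{(1+\beta)^2}\sum_t\Big(\norm{G_t}+\frac{\norm{G_t}_*}{\sqrt r}\Big)^2 .
\end{equation}
If $\gamma\ge\beta$ and $\theta=(\gamma^2-(\gamma^2-\beta^2)r/p)^{1/2}$, then also
\begin{equation}\label{eq:path2}
 \norm{E_t}\le\norm{B_t}\le(1-\beta)\sum_{j=0}^{t-1}\theta^j\norm{G_{t-j}} .
\end{equation}
In particular, $\norm{B_t}\le\frac{2p}{(1+\beta)r}\sup_j\norm{G_j}$ at $\gamma=1$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:energy} and~\ref{lem:split},
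\begin{align*}
 (1-\beta^2)\sum_t\norm{M_t}^2\le\cH(M,E)
 &=\sum_t\big(\norm{B_t}^2-\norm{B_t-bG_t}^2\big)\\
 &\le2b\sum_t\ip{M_t+E_t}{G_t}
 \le2b\sum_t\norm{M_t}\Big(\norm{G_t}+\frac{\norm{G_t}_*}{\sqrt r}\Big).
\end{align*}
The Cauchy--Schwarz inequality gives \eqref{eq:path1}. Since
$\norm{M_t}^2\ge\frac rp\norm{B_t}^2$, for $\gamma\ge\beta$ we have
\[
 \norm{\beta M_t+\gamma E_t}^2
 =\gamma^2\norm{B_t}^2-(\gamma^2-\beta^2)\norm{M_t}^2\le\theta^2\norm{B_t}^2 .
\]
Thus $\norm{B_{t+1}}\le\theta\norm{B_t}+b\norm{G_{t+1}}$, which gives
\eqref{eq:path2}. At $\gamma=1$, use $1-\theta\ge(1-\theta^2)/2=(1-\beta^2)r/(2p)$.
\end{proof}

No ambient dimension appears in \eqref{eq:path1}. Inequality \eqref{eq:path2} is
the usual contraction argument. We record it because it shows that the accumulator
is bounded at $\gamma=1$, which \citet[\S4.4]{moa26a} left open.

\subsection{Tightness}

\begin{proposition}[Noise can mask the gradient permanently]\label{prop:tight}
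Let $\beta,\gamma\in[0,1)$, $\sigma,L>0$ and $\delta\in(0,1)$. Let $m=p$ and
$n\ge p+r$, and let $s$ be an integer with $1\le s\le p-r$. There are a convex
$L$-smooth quadratic whose gradient always has rank at most $s$, a point $X_1$, and
numbers $K,\eta_0>0$ with the following property. For every $\eta\le\eta_0$ there is
noise satisfying Assumption~\ref{as:main} such that, with compressor $\cP_r$ and
for all $t\ge K$,
\begin{gather*}
 \E\norm{M_t}^2\ge r\,\E\opnorm{E_t}^2\ge\frac rs\,\E\norm{E_t}^2
 \ge(1-\delta)\frac{1-\beta}{1+\beta}\,\sigma^2,\\
 \E\norm{g_t}^2\ge(1-\delta)\,\frac sr\,\frac{(1-\gamma)^2}{1-\beta^2}\,\sigma^2 .
\end{gather*}
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. The noise keeps $r$ singular values of
the accumulator just above the level that the discounted gradient can reach, so
the gradient is never selected.

As $T\to\infty$ and then $\eta\to0$, we have $\hat\sigma\to\sigma$. The constants in
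\eqref{eq:main} and in the first bound of \eqref{eq:op} are therefore optimal for
all $\beta,\gamma,r$. Taking $s=p-r$ shows that no bound
$\limsup_T\tn E^2\le C\sigma^2$ holds with a dimension-free $C$. This is why
\eqref{eq:main} centres the buffer.

\section{Consequences for error-feedback rates}\label{sec:rates}

In this section the compressor is $\cP_r$ and Assumption~\ref{as:main} holds. By
\eqref{eq:track}, the gradient is close to $E_t/\nu$. By \eqref{eq:op}, that matrix
has small singular values. The rates follow from these two facts, without a
virtual iterate.

\subsection{A rate without a floor}

\begin{theorem}[Decay tied to the step size]\label{thm:rate}
Let $\eta\le b/(4L)$ and $\gamma=1-4\eta L$, and put
$\rho=\eta L\sigma^2+F/(\eta T)$. Then
\[
 \tn{\cP_r(g)}^2\le75\rho,\qquad
 \tn g^2\le\Big(54+\frac{96\,\omega\eta L}{b}\Big)\rho .
\]
In particular, $\eta=\min\{b/(4L),\sqrt{F/(L\sigma^2T)}\}$ gives
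\begin{align}
 \frac1T\sum_t\E\norm{\cP_r(\nabla f(X_t))}^2
 &\le150\,\sigma\sqrt{\frac{LF}T}+\frac{600\,LF}{(1-\beta)T},\label{eq:rate1}\\
 \frac1T\sum_t\E\norm{\nabla f(X_t)}^2
 &\le108\,\sigma\sqrt{\frac{LF}T}
 +\Big(432+192\,\frac{\min\{s,p-r\}}r\Big)\frac{LF}{(1-\beta)T}.\label{eq:rate2}
\end{align}
\end{theorem}

\begin{proof}
Here $c=4\eta L\le b$, $\eps\le\frac12$ and $1-\beta\gamma\le b+c\le2b$. Hence
$c\hat\sigma^2\le12\rho$. With $u=g-E/\nu$, Theorem~\ref{thm:main} gives
\[
 \tn u^2\le27\rho,\qquad
 \frac{\tn M^2}{\nu^2}\le\frac{c^2\hat\sigma^2}{1-\beta^2}\le\frac{12c}b\,\rho\le12\rho .
\]
By the triangle inequality for $\norm{\cP_r(\cdot)}$ and Lemma~\ref{lem:split},
$\norm{\cP_r(g_t)}\le\norm{u_t}+\norm{M_t}/\nu$. The first claim follows because
$(\sqrt{27}+\sqrt{12})^2=75$. By \eqref{eq:align},
\[
 \tn g^2=\ip gu_T+\ip gE_T/\nu\le\tn g\big(\tn u+\sqrt\omega\,\tn M/\nu\big).
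\]
Thus $\tn g^2\le54\rho+24\omega(c/b)\rho$, which is the second claim. For the stated
step size, $\rho\le2F/(\eta T)\le2\sigma\sqrt{LF/T}+8LF/(bT)$ and
$\eta L\rho\le2LF/T$. Substitution gives \eqref{eq:rate1} and \eqref{eq:rate2}.
\end{proof}

\begin{remark}[Comparison with the contraction-based rate]
For fixed $\beta$, and in particular for $\beta=0$, \eqref{eq:rate2} is never worse
than \eqref{eq:sk} beyond a constant factor. It improves the second term by a factor
of order $p/(r+s)$. The number of steps after which compression no longer affects
the bound falls from order $(p/r)^2LF/\sigma^2$ to order $(1+s/r)^2LF/\sigma^2$.
Inequality \eqref{eq:rate1} contains none of $p,r,s$. Even rank-one updates
therefore reduce the operator norm of the gradient at the \textsc{sgd} rate.
\end{remark}

\begin{remark}[Both terms are needed]
In high dimension the first term of \eqref{eq:rate2} is optimal even without
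compression \citep{arj23}. For the second, let $2r\le s\le p$, and let $f(X)$ be
$L/2$ times the squared norm of an $s\times s$ block of $X$. Start that block at
$\sqrt{2F/(Ls)}\,I_s$. By the Eckart--Young theorem, any method with rank-$r$
updates has $\norm{g_t}^2\ge LF$ for $t\le s/(2r)$. A noiseless bound $CLF/T$ valid
for all $T$ thus requires $C\ge\lfloor s/(2r)\rfloor$.
\end{remark}

\subsection{The exact floor at a fixed decay}

\begin{theorem}[Exact floor]\label{thm:floor}
Let $\beta,\gamma\in[0,1)$ and $\eps<1$. Then
\begin{equation}\label{eq:floor}
 \tn g^2\le\bigg[\Big(c\sqrt{\frac{\omega}{1-\beta^2}}+\eps\Big)^2+2\eps\bigg]
 \hat\sigma^2+\frac{4F}{\eta T}.
\end{equation}
For $\eps\le\frac12$ the right side is $\Phi+O(\eta+1/(\eta T))$, where
\[
 \Phi=\frac{\min\{s,p-r\}}{r}\cdot\frac{(1-\gamma)^2}{1-\beta^2}\,\sigma^2
\]
and the implied constant depends only on $\beta,\gamma,\omega,L,F,\sigma$. For every
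$\beta,\gamma,p,r$ and every integer $s\ge1$, the statement is false with any
smaller number in place of $\Phi$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. A step size of order $T^{-1/2}$ gives
$\tn g^2\le\Phi+O(T^{-1/2})$. If $f$ is $\mu$-strongly convex, as in
\citet[\S5.5]{moa26a}, then $f-\inf f\le\norm{\nabla f}^2/(2\mu)$. The average
iterate $\bar X_T=\frac1T\sum_tX_t$ then satisfies
\[
 \E f(\bar X_T)-\inf f\le\frac{\Phi}{2\mu}+O(T^{-1/2}).
\]

\begin{remark}[Where the logarithm went]
\citet[\S5.4]{moa26a} shows that a constant input can make the distance between
the true and virtual iterates grow logarithmically. There is no conflict with
Theorem~\ref{thm:floor}, whose proof does not use that distance. The loss caused by
the decay is a noise effect: when $\sigma=0$, \eqref{eq:floor} gives
$\tn g^2=O(1/T)$ for every $\gamma<1$ and every fixed step size with $\eps<1$.
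\end{remark}

\section{Related work}\label{sec:related}

Error feedback was introduced by \citet{seide14} and analysed under bounded
gradients by \citet{stich18} and \citet{kari19}. \citet{sk20} removed that
assumption and proved \eqref{eq:sk}. The rates of EF21 \citep{ef21} and of its
momentum variant \citep{fat23} also depend on the inverse contraction constant.
\citet{tight26} give tight rates over the whole class of contractive compressors.
Theorem~\ref{thm:rate} uses two properties that this class does not capture:
passivity, and the fact that discarded singular values are no larger than retained
ones.

The closest work is \citet{moa26a}, from which we take the recursion and the
orthogonal splitting for cones. That paper also suggests, without carrying them
out, a second-moment expansion that retains the cross terms and a Lyapunov argument
that tracks discounted gradients. Theorem~\ref{thm:main} realises both suggestions.
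Discounted memory appears earlier in \citet{wu18}. \citet{moa26b} identifies the
first-order bias it causes in the averaged iterate, without momentum, in fixed
dimension and as $\gamma\to1$. The relation between the mean gradient and
$1-\gamma$ times the mean memory is used there as well. Our floor is a worst-case
value at every fixed $\gamma$, with a finite-horizon upper bound.

Other structural assumptions have been used to improve on contraction.
\citet{rare23} sharpen the rate of EF21 when features are sparse across clients, and
\citet{sahu21} use compressors with bounded absolute error. \citet{huang22} obtain
nearly optimal distributed rates through batching and repeated compression rounds.
Our comparison concerns methods that draw one sample and compress once per step.
Stationarity measured by leading singular values appears in analyses of normalised
low-rank methods \citep{numuon,orthdion}, so the criterion in \eqref{eq:rate1} is not
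ours. The error-feedback analysis of \citet{orthdion} assumes a spectral gap and
bounded gradients. That of \citet{demo} also assumes bounded gradients, and its
bound contains the dimension.

Our proof draws on two familiar ideas. Separating a momentum into averaged true
gradients and averaged noise is standard; see \citet{cm20}. Combining energy
inequalities for the parts of a feedback loop is the dissipativity method, brought
to optimization by \citet{lrp16}. In particular, the positive mixture of
time-shifted inequalities in Lemma~\ref{lem:descent} is in the spirit of
\citet{zf68}.

\section{Conclusion}

Along an optimization trajectory, the buffer of compressed-momentum error feedback
is a multiple of the discounted gradient plus a fluctuation controlled by the
noise. This holds for every passive compressor, with no bound on the gradients. For
truncated \textsc{svd} it gives an optimal bound on the operator norm of the buffer,
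the exact floor at a fixed decay, and a rate governed by the effective rank of the
gradient when the decay is tied to the step size.

The analysis is single-node, unpreconditioned and purely theoretical, and the
numerical constants in Theorem~\ref{thm:rate} have not been optimised. Sharpness of
the floor is proved for truncated \textsc{svd} and not for top-$k$. The extremal
noise depends on the past, as Assumption~\ref{as:main} permits.
Remark~\ref{rem:iid} shows that independent, identically distributed noise suffices
over any fixed horizon when $\gamma\ge\beta^2$. We do not know whether it suffices
when $\gamma<\beta^2$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:descent}}

Within this proof, extend the trajectory to all integer times. Set $M_i=0$ for
$i\notin\{1,\dots,T\}$, $X_i=X_1$ for $i\le1$, $X_i=X_{T+1}$ for $i>T$, and
$g_i=\nabla f(X_i)$. Then $X_{i+1}=X_i-\eta M_i$ for every $i\in\mathbb Z$, and
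$\bar g_t=c\sum_{j\ge0}\gamma^jg_{t-j}$ for $0\le t\le T$. The extended sequences
take finitely many values, and all series below converge absolutely.

For $k\ge1$ put $w_k=c\gamma^{k-1}$. For $j\ge0$,
\begin{equation}\label{eq:w}
 \sum_{k>j}w_k=\gamma^j,\qquad \sum_{k\ge1}w_k(k-j)_+=\gamma^j/c .
\end{equation}
Let $D_k=\sum_{i\in\mathbb Z}\norm{X_{i+k}-X_i}^2$. Two indices $i,j$ lie together in
exactly $(k-|i-j|)_+$ windows of length $k$. Hence
$D_k=\eta^2\sum_{i,j}(k-|i-j|)_+\ip{M_i}{M_j}$, and \eqref{eq:w} gives
\begin{equation}\label{eq:D}
 \sum_{k\ge1}w_kD_k=\eta^2Q/c .
\end{equation}
Also by \eqref{eq:w},
$\eta\sum_{j\ge0}\gamma^jM_{i+j}=\sum_{k\ge1}w_k(X_i-X_{i+k})$. Therefore
\[
 \eta\sum_t\ip{M_t}{\bar g_t}
 =c\sum_{i\in\mathbb Z}\Big\langle g_i,\eta\sum_{j\ge0}\gamma^jM_{i+j}\Big\rangle
 =c\sum_{k\ge1}w_k\sum_{i\in\mathbb Z}\ip{g_i}{X_i-X_{i+k}} .
\]
We have $\sum_{i\in\mathbb Z}(f(X_i)-f(X_{i+k}))=k(f(X_1)-f(X_{T+1}))\le kF$. By
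\eqref{eq:smooth}, the last inner sum is thus at most $kF+LD_k/2$. Using
\eqref{eq:w} with $j=0$ and \eqref{eq:D}, the whole expression is at most
$F+L\eta^2Q/2$. This is the first claim.

For the second, $g_t-\bar g_t=\gamma\sum_{k\ge1}w_k(g_t-g_{t-k})$. Jensen's
inequality and the Lipschitz property give
$\sum_t\norm{g_t-\bar g_t}^2\le\gamma^2L^2\sum_kw_kD_k$. Now apply \eqref{eq:D}.
\qed

\subsection*{Proof of Proposition~\ref{prop:tight}}

\emph{The instance.} Block I consists of rows $1,\dots,r$ and columns
$1,\dots,2r$. Block II consists of the next $s$ rows and the next $s$ columns. Let
$f(X)$ be $L/2$ times the squared norm of block II of $X$. Every gradient is then
supported on block II.

For $v\in\R^2$, let $\iota(v)$ equal $r^{-1/2}[\,v_1I_r\ \ v_2I_r\,]$ on block I and
zero elsewhere. This is a linear isometry, and $\iota(v)$ has $r$ singular values
equal to $\norm v/\sqrt r$. Put
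\[
 h=\frac{b\sigma}{\sqrt{1-\beta^2}},\qquad \lambda=\frac h{\nu\sqrt r},\qquad
 \zeta=\frac\delta7 ,
\]
and choose $X_1$ so that block II of $g_1$ is $(1-2\zeta)\lambda I_s$.

\emph{An invariant set.} Say that the process is \emph{trapped} at time $t$ if
\[
 \norm{g_t-g_1}\le\zeta\lambda\qquad\text{and}\qquad
 B_t=\iota(v)+\nu g_t\ \text{ for some $v$ with }\norm v=h .
\]
In that case $\nu\opnorm{g_t}\le(1-\zeta)h/\sqrt r$. The two blocks share no row or
column, so the truncation is unique and equals $M_t=\iota(v)$. Hence $E_t=\nu g_t$
and $g_{t+1}=g_t$.

Let $v^\perp$ be the rotation of $v$ by a right angle, and take
$\xi_{t+1}=\pm\sigma\iota(v^\perp)/h$ with a fresh fair sign. Since
$\gamma\nu+b=\nu$,
\[
 B_{t+1}=\iota(\beta v\pm b\sigma v^\perp/h)+\nu g_{t+1}.
\]
The argument of $\iota$ has squared norm $\beta^2h^2+b^2\sigma^2=h^2$. A trapped
process therefore stays trapped.

\emph{Entering the set.} Define the following constants, none of which depends on
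$\eta$:
\[
 \Lambda=\frac{b(\sqrt s\,\lambda+\sigma)}{1-\max\{\beta,\gamma\}},\qquad
 z=\sigma+\sqrt s\,\lambda+\frac{h+\nu\sqrt s\,\lambda+\Lambda}b,\qquad
 \pi=\frac{\sigma^2}{\sigma^2+z^2}.
\]
Choose an integer $K$ with $(1-\pi)^K\le\zeta$, and put
$\eta_0=\zeta\lambda/(LK\Lambda)$. At each time $t\le K$ with no earlier success, let
\[
 Z_t=\frac{\iota((h,0))+\nu g_t-\beta M_{t-1}-\gamma E_{t-1}}b-g_t .
\]
This matrix is determined by the past. With probability $\pi$, declare success and
take $\xi_t=Z_t$. Otherwise take $\xi_t=-\pi Z_t/(1-\pi)$. The conditional mean is
zero. If $\norm{Z_t}\le z$, the conditional variance is
$\pi\norm{Z_t}^2/(1-\pi)\le\sigma^2$, and on failure
$\norm{\xi_t}\le\sigma^2/z\le\sigma$.

We check $\norm{Z_t}\le z$ by induction. Suppose that all steps $j<t\le K$ failed
and had $\norm{B_j}\le\Lambda$. Then
$\norm{g_t-g_1}\le\eta LK\Lambda\le\zeta\lambda$, so $\norm{g_t}\le\sqrt s\,\lambda$.
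By orthogonality,
$\norm{\beta M_{t-1}+\gamma E_{t-1}}\le\max\{\beta,\gamma\}\Lambda$. It follows that
$\norm{Z_t}\le z$. A further failure gives
$\norm{B_t}\le\max\{\beta,\gamma\}\Lambda+b(\sqrt s\,\lambda+\sigma)=\Lambda$, which
continues the induction. A success gives $B_t=\iota((h,0))+\nu g_t$, so the process
is trapped. If all $K$ attempts fail, take $\xi_t=0$ afterwards.

\emph{The lower bounds.} With probability at least $1-\zeta$, the process is trapped
at all $t\ge K$. On that event, $\norm{g_t}^2\ge(1-3\zeta)^2s\lambda^2$ and
$E_t=\nu g_t$. Moreover,
\[
 s\lambda^2=\frac sr\,\frac{c^2\sigma^2}{1-\beta^2},\qquad
 r\nu^2\lambda^2=\frac{1-\beta}{1+\beta}\,\sigma^2,\qquad
 (1-\zeta)(1-3\zeta)^2\ge1-\delta .
\]
This proves the bounds on $\E\norm{g_t}^2$ and $\E\norm{E_t}^2$.

It remains to check the first two inequalities of the chain. The first is
Lemma~\ref{lem:split}. For the second, induction shows that all the matrices
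$G_t,B_t,M_t,E_t$ vanish outside the first $r+s$ rows. Hence $E_t$ has rank at most
$s$, and $\norm{E_t}^2\le s\opnorm{E_t}^2$. \qed

\begin{remark}[Independent noise]\label{rem:iid}
Let $\gamma\ge\beta^2$ and fix $T$. Widen block I, enlarging $n$, so that $\iota$ is
defined in the same way on $\R^\ell$. Draw the $\xi_t$ independently and uniformly
from $\{\pm\sigma\iota(e_j):j\le\ell\}$. With probability at least $1-T^2/\ell$, the
first $T$ indices are distinct. On that event, induction gives
$B_t=\iota(v_t)+\nu(1-\gamma^t)g_1$ with
$\norm{v_t}=h\sqrt{1-\beta^{2t}}\ge h(1-\gamma^t)$. Thus $M_t=\iota(v_t)$ and $g_t=g_1$
for all $t\le T$. Taking $\ell$ large and $\zeta$ small gives the same floor.
\end{remark}

\subsection*{Proof of Theorem~\ref{thm:floor}}

We keep $R_t$ and $A$ from the proof of Theorem~\ref{thm:main}. Since
$g=E/\nu+(g-\bar g)-R/\nu$, the bounds \eqref{eq:align}, \eqref{eq:main} and
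\eqref{eq:lag} give
\begin{equation}\label{eq:f1}
 \tn g^2\le\kappa\hat\sigma\tn g-\frac1\nu\ip gR_T,
 \qquad \kappa:=c\sqrt{\frac\omega{1-\beta^2}}+\eps .
\end{equation}
To bound the last term, put $J_t=\beta M_t+\gamma R_t$. Equation~\eqref{eq:centred}
can be rewritten as $-R_t/\nu=M_t+(J_t-J_{t-1})/b-\xi_t$. Pair this with $g_t$, use
$\E\ip{g_t}{\xi_t}=0$, and sum by parts:
\[
 -\frac T\nu\ip gR_T=\E\Big[\sum_t\ip{g_t}{M_t}+\frac{\ip{g_{T+1}}{J_T}}b
 -\frac{\ip{g_1}{J_0}}b-\frac1b\sum_t\ip{g_{t+1}-g_t}{J_t}\Big].
\]
Let $F'=f(X_{T+1})-\inf f$. We bound the four terms using \eqref{eq:smooth}, Young's
inequality and $\norm{g_{t+1}-g_t}\le\eta L\norm{M_t}$:
\begin{align*}
 \sum_t\ip{g_t}{M_t}&\le\frac{F-F'}\eta+\frac{\eta L}2A,\\
 \frac{\ip{g_{T+1}}{J_T}}b&\le\frac{\norm{g_{T+1}}^2}{2\eta L}
   +\frac{\eta L}{2b^2}\norm{J_T}^2
   \le\frac{F'}\eta+\frac{\eta L}{2b^2}\norm{J_T}^2,\\
 -\frac{\ip{g_1}{J_0}}b&=\frac\gamma c\norm{g_1}^2\le\frac{\eps F}\eta\le\frac F\eta,\\
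 -\frac1b\sum_t\ip{g_{t+1}-g_t}{J_t}
   &\le\frac{\eta L}b\Big(\beta A+\sum_t\norm{M_t}\norm{R_t}\Big).
\end{align*}
The terms in $F'$ cancel. The terms in $A$ and $J_T$ add up to
\[
 \frac{\eta L}{2b^2}\big((1-\beta^2)A+\norm{J_T}^2\big)\le\frac{\eta L}{2b^2}\cH(M,R).
\]
Also, $2\sqrt{bc}\sum_t\norm{M_t}\norm{R_t}\le\cH(M,R)$, because $b\le1-\beta^2$ and
$c\le1-\gamma^2$. Taking expectations and applying \eqref{eq:H}, we obtain
\[
 -\frac1\nu\ip gR_T\le\frac{2F}{\eta T}
 +\frac{\eta L}2\Big(1+\sqrt{\frac bc}\Big)\hat\sigma^2
 \le\frac{2F}{\eta T}+\eps\hat\sigma^2 .
\]
The last step uses $1+\sqrt{b/c}\le2/c$. Insert this in \eqref{eq:f1} and use
$\kappa\hat\sigma\tn g\le\frac12\kappa^2\hat\sigma^2+\frac12\tn g^2$. The result is
\eqref{eq:floor}, and its expansion follows from \eqref{eq:sighat}.

For optimality, apply Proposition~\ref{prop:tight} with $\min\{s,p-r\}$ in place of
$s$. For each $\delta>0$ it gives an objective and a starting point for which
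$\liminf_T\tn g^2\ge(1-\delta)\Phi$ is attained at every sufficiently small $\eta$.
No smaller limiting constant is therefore possible. \qed

\end{document}
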